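\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\RMD}{\mathrm{RMD}}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of the Link Between Relative Mahalanobis\\
Distance and Dirichlet Process Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relative Mahalanobis distance score (RMDS) is a standard tool for
out-of-distribution detection. Linderman, Cowan, Chen, and Linderman related it
to the inlier log-odds of a Gaussian Dirichlet process mixture model, using
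matrix perturbation bounds and sub-Gaussian concentration. Here we give a short
proof of their result that needs neither. One scalar identity bounds the gap
between the two scores at every point, and the bound involves only the nearest
cluster. For a draw from a training cluster, a single random variable then
remains, and Markov's inequality controls it. The proof makes no moment
assumptions, and its thresholds are explicit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An out-of-distribution (OOD) detector must decide whether a test point belongs
to any of the classes seen in training. The relative Mahalanobis distance
score~\citep[RMDS;][]{ren21} does so by comparing the distance to the nearest
class with the distance to the dataset as a whole. A Dirichlet process mixture
model~\citep[DPMM;][]{lo84} instead assigns a posterior probability to the event
that the point starts a new class.

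The main theorem of \citet[Proposition~4.2]{linderman26} says that these two
scores nearly agree. Suppose that there are $K$ large clusters of equal size,
each narrow compared with the whole dataset. Then, with high probability, the
DPMM score is within $\delta+\log K$ of an affine function of the RMDS. Their
proof aims to make the error small for each cluster separately.

We observe that it is enough to make each error a small \emph{fraction} of the
squared distances involved. Such a bound can be read off from a one-dimensional
formula and holds for every dataset. After maximizing over clusters, it depends
only on the nearest one. Probability is then needed only to show that a point is
rarely far from the sample mean of its own cluster, and this follows from
symmetry.

Section~\ref{sec:related} describes earlier work, and
Section~\ref{sec:background} defines the two scores. The complete proof is in
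Section~\ref{sec:theory}. Section~\ref{sec:discussion} compares it with the
original argument. The appendices, which the proof does not use, treat other
ways of reading the original hypotheses.

\section{Related Work}
\label{sec:related}

\citet{lee18} used the Mahalanobis distance to the nearest class as an OOD
score, and \citet{ren21} added the background term that defines the RMDS.
\citet{morteza22} replaced the maximum over classes by a log-sum-exp and noted
that the two differ by at most $\log K$. The connection with DPMMs is due to
\citet{linderman26}, whose Appendix~E is the only earlier proof that we know of.
It splits the error for each cluster into two log-determinant terms and two
quadratic terms, and splits the last of these into three more. The pieces are
estimated with matrix inverse identities, the Loewner--Heinz inequality, and two
applications of the Hanson--Wright inequality.

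Two of our ingredients are borrowed. The first is to diagonalize both covariance
matrices at once, so that the predictive densities factor over coordinates. This
is standard in probabilistic linear discriminant analysis~\citep{ioffe06}, whose
score is also a ratio of posterior and prior predictive
densities~\citep{wang20}. \citet{linderman26} use such a change of basis to
preprocess their features, though not in their proof. The second is the
exchangeability argument behind the empirical Chebyshev inequalities of
\citet{saw84} and \citet{stellato17}. We adapt it to a pooled covariance matrix
and prove what we need. Our contribution is the pointwise bound in
Proposition~\ref{prop:pointwise} and the resulting reduction to one distance.

\section{Background}
\label{sec:background}

We follow the notation of \citet{linderman26}. The training set has $K$ clusters
$\cD_k=\{x_{k,1},\dots,x_{k,N}\}$, each with $N$ points in $\reals^D$.

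\subsection{Relative Mahalanobis Distance}

Let $\hat\mu_k$ be the mean of $\cD_k$, and let $\hat\mu_0$ be the mean of all
$KN$ points. The within-class and total sample covariances are
\begin{equation}
\label{eq:covs}
\hat\Sigma=\frac1{KN}\sum_{k,j}(x_{k,j}-\hat\mu_k)(x_{k,j}-\hat\mu_k)^\top,
\qquad
\hat\Sigma_0=\hat\Sigma+\frac1K\sum_k(\hat\mu_k-\hat\mu_0)(\hat\mu_k-\hat\mu_0)^\top .
\end{equation}
They define the squared distances
\[
\MD_0(x)=(x-\hat\mu_0)^\top\hat\Sigma_0^{-1}(x-\hat\mu_0),
\qquad
\MD_k(x)=(x-\hat\mu_k)^\top\hat\Sigma^{-1}(x-\hat\mu_k).
\]
Write $\RMD_k=\MD_0-\MD_k$ and $\MD_*=\min_{1\le k\le K}\MD_k$. The RMDS is
\[
C(x)=\max_k\RMD_k(x)=\MD_0(x)-\MD_*(x).
\]
We also need
\[
d=\log|\hat\Sigma|-\log|\hat\Sigma_0|,\qquad
R=\hat\Sigma_0^{-1/2}\hat\Sigma\hat\Sigma_0^{-1/2},\qquad
\kappa=\|R\|_{op}.
\]
Thus $\kappa$ is the least number with $\hat\Sigma\preceq\kappa\hat\Sigma_0$. If
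$\hat\Sigma$ is singular, the scores are undefined and we set $\kappa=\infty$.

\subsection{The Tied Covariance DPMM}

In this model, each cluster is Gaussian with covariance $\hat\Sigma$, and its
mean has prior $\cN(\hat\mu_0,\hat\Sigma_0)$. The prior and posterior predictive
densities are
\begin{equation}
\label{eq:pred}
p(x)=\cN(x\mid\hat\mu_0,\hat\Sigma_0+\hat\Sigma),
\qquad
p(x\mid\cD_k)=\cN(x\mid\mu_k',\Sigma'+\hat\Sigma),
\end{equation}
where $\Sigma'=(\hat\Sigma_0^{-1}+N\hat\Sigma^{-1})^{-1}$ and
$\mu_k'=\Sigma'(\hat\Sigma_0^{-1}\hat\mu_0+N\hat\Sigma^{-1}\hat\mu_k)$. For
clusters of equal size, the DPMM score is
\[
\widetilde C(x)=\log\sum_{k=1}^Ke^{\lambda_k},
\qquad
\lambda_k=\log\frac{p(x\mid\cD_k)}{p(x)}.
\]
With concentration $\alpha$, the model gives weight $Np(x\mid\cD_k)$ to cluster
$k$ and weight $\alpha p(x)$ to a new cluster. The inlier log-odds are therefore
$\widetilde C(x)+\log(N/\alpha)$.

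\section{Theory: Comparing the Scores Through the Nearest Cluster}
\label{sec:theory}

First, we compare the scores for an arbitrary training set and an arbitrary test
point.

\begin{proposition}
\label{prop:pointwise}
If $N\ge4$ and $\kappa\le1$, then for every $x\in\reals^D$,
\[
-\cE(x)\;\le\;\widetilde C(x)-\tfrac12[C(x)-d]\;\le\;\cE(x)+\log K,
\]
where
\begin{equation}
\label{eq:E}
\cE(x)=\Big(\frac\kappa2+\frac1N\Big)\big(D+\MD_0(x)\big)+\frac2N\,\MD_*(x).
\end{equation}
\end{proposition}

\begin{proof}
An invertible affine change of coordinates preserves the distances, $d$,
$\kappa$, and the density ratios. After translating, whitening, and rotating, we
may assume that $\hat\mu_0=0$, $\hat\Sigma=I$, and
$\hat\Sigma_0^{-1}=\mathrm{diag}(r_1,\dots,r_D)$. Then $0<r_i\le\kappa$,
$d=\sum_i\log r_i$, and both densities in eq.~\eqref{eq:pred} factor over
coordinates.

Fix a cluster $k$ and a coordinate $i$. Write $r=r_i$ and $s=N+r$, and let $\xi$
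and $m$ be the $i$th coordinates of $x$ and $\hat\mu_k$. The prior predictive
factor is $\cN(\xi\mid0,1+1/r)$, and the posterior predictive factor is
$\cN(\xi\mid Nm/s,1+1/s)$. Put
\[
z=\sqrt r\,\xi,\qquad u=\xi-m,\qquad q=s(s+1),
\]
so that this coordinate contributes $z^2$ to $\MD_0(x)$ and $u^2$ to $\MD_k(x)$.
Since $\xi-Nm/s=(Nu+\sqrt r\,z)/s$, its contribution to $2\lambda_k+d-\RMD_k(x)$
is
\begin{align}
\nonumber
\Delta&=\log\frac{1+r}{1+1/s}+\frac{z^2}{1+r}-\frac{(Nu+\sqrt r\,z)^2}{q}-z^2+u^2\\
\label{eq:scalar}
&=\log\frac{1+r}{1+1/s}-\Big(\frac r{1+r}+\frac rq\Big)z^2
-\frac{2N\sqrt r}{q}\,zu+\Big(1-\frac{N^2}{q}\Big)u^2 .
\end{align}
We have $r\le\kappa\le1$ and $N^2\le q\le(N+1)(N+2)$. So the four coefficients
are at most $\kappa+1/N$, $\kappa+1/N$, $2/N$, and $3/N$ in absolute value. Use
$2|zu|\le z^2+u^2$ and sum over coordinates to get
\begin{equation}
\label{eq:relative}
\big|2\lambda_k+d-\MD_0(x)+\MD_k(x)\big|
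\le\Big(\kappa+\frac2N\Big)\big(D+\MD_0(x)\big)+\frac4N\,\MD_k(x).
\end{equation}
The resulting upper and lower bounds on $2\lambda_k+d$ depend on $k$ only
through $-(1\mp4/N)\MD_k(x)$. As $N\ge4$, both are largest at the nearest
cluster. Hence $|2\max_k\lambda_k+d-C(x)|\le2\cE(x)$. The claim follows because
$\max_k\lambda_k\le\widetilde C(x)\le\max_k\lambda_k+\log K$.
\end{proof}

Eq.~\eqref{eq:relative} allows a large error for a distant cluster. This is
harmless, because the extra error never exceeds what that cluster loses by being
distant.

Next, we deduce the main theorem. \citet{linderman26} consider
$\sigma^2$-sub-Gaussian data from $K$ clusters of size $N$, with a common
covariance and with means drawn from a Gaussian prior. They assert that for all
$\epsilon,\delta>0$ there are $\kappa_0$ and $N_0$ such that $\kappa\le\kappa_0$
and $N\ge N_0$ give eq.~\eqref{eq:main} below with probability at least
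$1-\epsilon$. We prove this for arbitrary cluster distributions, so their case
follows by conditioning on the means. Since $\kappa$ is computed from the data,
the condition on it belongs inside the probability. It suffices to treat
$\epsilon,\delta\le1$.

\begin{proposition}
\label{prop:main}
Let $P_1,\dots,P_K$ be any distributions on $\reals^D$. Draw $N$ training points
from each of them and a test point $X$ from any one of them, all independently.
For $\epsilon,\delta\in(0,1]$, set
\[
\kappa_0=\frac{\epsilon\delta}{12KD},\qquad N_0=\frac{40KD}{\epsilon\delta}.
\]
If $N\ge N_0$, then with probability at least $1-\epsilon$, the condition
$\kappa\le\kappa_0$ implies
\begin{equation}
\label{eq:main}
\big|\widetilde C(X)-\tfrac12[C(X)-d]\big|<\delta+\log K .
\end{equation}
\end{proposition}

\begin{proof}
Say that $X\sim P_k$. Let $b=\MD_k(X)$, with $b=0$ if $\hat\Sigma$ is singular,
and let $t=4KD/\epsilon$. Note that $4\le t\le N$.

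\emph{Step 1: $b<t$ with probability at least $1-\epsilon$.}
Add $X$ to cluster $k$. Let $w_0,\dots,w_N$ be the residuals of these $N+1$
points about their mean, with $w_0$ belonging to $X$. Let $T$ be the
within-class scatter of the enlarged dataset, that is, the sum of the outer
products of the residuals in all clusters. Put $h_j=w_j^\top T^+w_j\ge0$, where
$T^+$ is the pseudoinverse. The $h_j$ are identically distributed by symmetry,
and $\sum_jh_j\le\tr(T^+T)\le D$. Therefore $\E h_0\le D/(N+1)$.

With $v=X-\hat\mu_k$ and $c=N/(N+1)$, the new cluster mean is
$\hat\mu_k+v/(N+1)$. Expanding about it gives the familiar
update~\citep{welford62}
\[
w_0=cv,\qquad T=KN\hat\Sigma+c\,vv^\top .
\]
Suppose that $b\ge t$. In coordinates where $\hat\Sigma=I$, we have $\|v\|^2=b$,
and $v$ is an eigenvector of $T$ with eigenvalue $KN+cb$. So
\[
h_0=\frac{c^2b}{KN+cb}\ge\frac{c^2t}{KN+ct}\ge\frac{c^2t}{2KN}.
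\]
Markov's inequality and $c\ge1/2$ now give
$\Pr(b\ge t)\le2KD/(ct)\le\epsilon$.

\emph{Step 2: $b<t$ and $\kappa\le\kappa_0$ imply eq.~\eqref{eq:main}.}
By eq.~\eqref{eq:covs},
$(\hat\mu_k-\hat\mu_0)(\hat\mu_k-\hat\mu_0)^\top\preceq K\hat\Sigma_0$, which
means that
\begin{equation}
\label{eq:center}
\MD_0(\hat\mu_k)\le K\le t/4 .
\end{equation}
Since $\hat\Sigma\preceq\hat\Sigma_0$, the triangle inequality gives
$\MD_0(X)\le2b+2\MD_0(\hat\mu_k)$. As $D\le t/4$, it follows that
$D+\MD_0(X)<3t$. Also $\MD_*(X)\le b<t$. Hence
\[
\cE(X)<\frac{3\kappa_0t}{2}+\frac{5t}{N_0}=\frac\delta2+\frac\delta2,
\]
and Proposition~\ref{prop:pointwise} completes the proof.
\end{proof}

The argument shows slightly more than eq.~\eqref{eq:main}: the difference lies
between $-\delta$ and $\delta+\log K$. The thresholds do not depend on the
cluster distributions, so they remain valid whether $\kappa$ becomes small
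because the clusters move apart or because they shrink.

\section{Discussion}
\label{sec:discussion}

The proof differs from that of \citet{linderman26} in three ways. First, the
scalar identity~\eqref{eq:scalar} replaces all of the matrix perturbation
estimates, including the separate treatment of the posterior mean. Second, a
relative error bound replaces absolute error bounds for all $K$ clusters. Third,
the one remaining random quantity is handled by symmetry, so we never need to
show that $\hat\Sigma$ is close to a population covariance.

The second change also avoids a difficulty in the original argument, which
requires every $\lambda_k$ to be within $\delta$ of $\tfrac12[\RMD_k(X)-d]$.
When $\sigma^2$ describes the noise within clusters, this fails for distant
clusters as $\kappa\to0$ with $N$ fixed, however large $N$ is.
Appendix~\ref{app:test} gives an example.

\paragraph{Limitations and Future Work}
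Our $N_0$ and $1/\kappa_0$ are linear in $K/\epsilon$. The original statement
claims no rates, and sharper tail bounds can be inserted into
Proposition~\ref{prop:pointwise} when they are available. That statement also
leaves the law of $X$ implicit. We have taken $X$ to come from the $K$ clusters
in its hypothesis. For a point from a new cluster, no $N_0$ works uniformly as
$\kappa\to0$; Appendix~\ref{app:test} proves this and gives a bound that does
hold. Finally, eq.~\eqref{eq:covs} shows that $\hat\Sigma_0-\hat\Sigma$ has rank
at most $K-1$. With sample covariances, $\kappa$ can therefore be small only if
$K>D$, both here and in the original statement. A sharper comparison for
$K\le D$ would be useful.

\paragraph{Conclusion}
The agreement between the RMDS and the tied DPMM score comes from an inequality
that holds for every dataset. The only statistical input is that the test point
is exchangeable with the training points in its class.

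\appendix

\section{Fixed Prior Parameters}
\label{app:prior}

\citet{linderman26} define $\hat\mu_0$ and $\hat\Sigma_0$ as sample moments, as
we do. Their hypothesis also uses these symbols for the prior that generates the
cluster means. One could therefore read them as fixed parameters throughout,
including in both scores. The theorem holds under this reading too.

Assume their model: the means are drawn from $\cN(\hat\mu_0,\hat\Sigma_0)$, and,
given the means, the deviations $e_{k,j}$ from them are centered and
$\sigma^2$-sub-Gaussian with covariance $\Sigma$. We may take $\Sigma\succ0$,
since otherwise $\hat\Sigma$ is almost surely singular.
Proposition~\ref{prop:pointwise} and Step~1 are unchanged, and
$\hat\Sigma\preceq\hat\Sigma_0$ follows from $\kappa\le1$. Only the bound
$\MD_0(\hat\mu_k)\le t/4$ in eq.~\eqref{eq:center} needs attention.

If $\Sigma\preceq\hat\Sigma_0$, then $\hat\mu_k$ has mean $\hat\mu_0$ and
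covariance $\hat\Sigma_0+\Sigma/N\preceq2\hat\Sigma_0$. Thus
$\E\,\MD_0(\hat\mu_k)\le2D$, and the bound fails with probability at most
$8D/t\le2\epsilon$.

Otherwise, there is a fixed unit vector $y$ with
$y^\top\hat\Sigma_0y<y^\top\Sigma y$, and $\kappa\le\kappa_0$ forces
$y^\top\hat\Sigma y<\tfrac12y^\top\Sigma y$. Writing $\bar e_k$ for the mean
deviation in cluster $k$, we have
\[
y^\top\hat\Sigma y=\frac1{KN}\sum_{k,j}(y^\top e_{k,j})^2
-\frac1K\sum_k(y^\top\bar e_k)^2 .
\]
The second and fourth moments of the sub-Gaussian variable $y^\top e_{k,j}$ are
at most $\sigma^2$ and $16\sigma^4$. Hence
$\E|y^\top(\hat\Sigma-\Sigma)y|\le4\sigma^2/\sqrt{KN}+\sigma^2/N$. By Markov's
inequality,
\[
\Pr(\kappa\le\kappa_0)\le\frac{10\sigma^2\|\Sigma^{-1}\|_{op}}{\sqrt N},
\]
which is at most $\epsilon$ once $N_0$ is enlarged in terms of $\sigma^2$,
$\Sigma$, and $\epsilon$. In both cases the total failure probability is at most
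$3\epsilon$, and we replace $\epsilon$ by $\epsilon/3$. The thresholds do not
depend on the prior.

\section{Other Test Points}
\label{app:test}

We return to the sample moments of Section~\ref{sec:background} and assume
$N\ge4$.

\paragraph{Training points}
Fix any training set with $\kappa\le\kappa_0$ and $N\ge N_0$. Taking traces
shows that $\MD_0(x_{k,j})$ and $\MD_k(x_{k,j})$ each average to exactly $D$
over the training set. So $\cE$ averages to at most
$(\kappa+4/N)D\le\epsilon\delta$. By Markov's inequality, eq.~\eqref{eq:main}
holds with probability at least $1-\epsilon$ when $X$ is a uniformly chosen
training point.

\paragraph{Arbitrary points}
Let $X$ have any law. If $\MD_0(X)+\MD_*(X)<L$ with probability at least
$1-\epsilon$, then on that event $\cE(X)<(\kappa/2+2/N)(D+L)$. So the conclusion
of Proposition~\ref{prop:main} holds with $\kappa_0=\delta/(D+L)$ and
$N_0=4(D+L)/\delta$. Tail bounds of this kind are what the original proof takes
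from the Hanson--Wright inequality.

One can also eliminate $\MD_*$. Let $\rho\le1$ be the smallest eigenvalue of
$R$. Bounding the minimum over clusters by the average and using
eq.~\eqref{eq:covs},
\[
\MD_*(x)\le\frac1{\rho K}\sum_k(x-\hat\mu_k)^\top\hat\Sigma_0^{-1}(x-\hat\mu_k)
=\frac{\MD_0(x)+D-\tr R}{\rho}.
\]
Therefore every $x$, including an outlier, satisfies
\[
\cE(x)\le\Big(\frac\kappa2+\frac3{N\rho}\Big)\big(D+\MD_0(x)\big).
\]
This is small on bounded ranges of $\MD_0$ once $\kappa$ is small and $N\rho$ is
large. The next example shows that $N\rho$ cannot be replaced by $N$.

\paragraph{Distant clusters}
Take $D=1$ and $K=2$, and fix $N$. Let $x_{k,j}=\tau g_k+e_{k,j}$ and
$X=\tau g_\ell+e$, where $g_1,g_2,g_3$, $e$, and the $e_{k,j}$ are independent
standard normal variables and $\ell\in\{1,3\}$. Hold these variables fixed and
let $\tau\to\infty$. Almost surely, $\hat\Sigma$ is a positive constant and
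$\hat\Sigma_0/\tau^2\to(g_1-g_2)^2/4>0$. In eq.~\eqref{eq:scalar}, it follows
that $r=\kappa\to0$, that $z$ converges, and that $|u|\to\infty$ for each
$k\ne\ell$. The coefficient of $u^2$ tends to $1/(N+1)$, and the other
coefficients stay bounded. Hence, almost surely,
\[
2\lambda_k+d-\RMD_k(X)\to\infty\qquad\text{for each }k\in\{1,2\}\setminus\{\ell\}.
\]
For $\ell=1$, the point $X$ is an inlier. The error for cluster $2$ diverges,
even when $N$ is large enough for Proposition~\ref{prop:main} to apply. For
$\ell=3$, the point comes from a new cluster. Both errors diverge, and so does
$\widetilde C(X)-\tfrac12[C(X)-d]$. Thus no thresholds $\kappa_0,N_0$ that are
independent of the prior scale $\tau$ can give eq.~\eqref{eq:main} for such a
point.

\end{document}
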